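# Minimax Recovery of the Hammerstein Nonlinearity Under Noise With a Sharp Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Output pre-filtering is known to preserve the convergence rate of nonparametric estimates of a Hammerstein nonlinearity. We show that another filter improves the rate when the noise distribution has an edge of order $\alpha\in(0,2)$, as uniform noise does with $\alpha=1$. Let the input be i.i.d. and bounded, let the nonlinearity have Hölder smoothness $s$, and let the $\ell_2$ tails of the unknown impulse response decay with exponent $a$. Where the input density is bounded below, the error is of order $N^{-\tau_*}$, with $\tau_*=\frac{s}{2s+1}\cdot\frac{2b+1}{\alpha b+1}$ and $b=\min(a,s)$. A matching lower bound is proved for uniform input and a noise class containing the symmetric beta and gamma laws. In that case the unknown dynamics leaves the minimax rate unchanged if and only if $a\ge s$. The estimate is not computationally efficient.**

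***Index Terms*—Bounded noise, Hammerstein system, minimax rate, nonparametric identification, pre-filtering.**

## I. Introduction

We study the recovery of the static characteristic of a Hammerstein system from $N$ input-output pairs. For a characteristic of smoothness $s$, kernel and orthogonal series estimates converge at the rate $N^{-s/(2s+1)}$ [1]. Mzyk [2] filtered the output by an estimated inverse of autoregressive dynamics of known order. His Theorem 1 states that any rate $N^{-\tau}$, $\tau<1/2$, of the unfiltered estimate is preserved. For parametric filters, Linton and Mammen [3] improved the asymptotic variance by a transformation to white noise. Neither method changes the exponent.

Faster rates are known in *static* regression with errors whose distribution ends abruptly [4], [5]. In Hammerstein systems, noise bounds have been used to enclose finitely many parameters [6]. We know of no nonparametric counterpart of [4], [5] for these systems. The difficulty is that past inputs blur the edge of the noise, and their contribution depends on two unknown infinite-dimensional objects.

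We give three results.

- For bounded input, Hölder characteristic, polynomially decaying dynamics and noise with an edge, Theorem 1 gives an exponent strictly above $s/(2s+1)$. It can exceed $1/2$. The dynamics need not be rational or invertible.
- Theorem 2 gives a data-driven version for known $s$. It has the rate-preserving property of [2] for all stable dynamics and all noise of finite variance. Under the assumptions of Theorem 1 it nearly attains the faster rate.
- Theorem 3 shows that, for globally $s$-smooth characteristics, uniform input and standard noise laws with an edge, Theorem 1 is optimal up to a constant factor.

The optimal rate depends on the decay of the impulse response. In additive regression with regular noise, by contrast, a rougher nuisance component need not affect the rate [7].

## II. Statement of the Problem

### A. Hammerstein System

We observe $(u_k,y_k)$, $k=1,\dots,N$, where

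$$y_k=\sum_{i=0}^\infty\gamma_i\mu(u_{k-i})+z_k. \tag{1}$$

Throughout, $\{u_k\}$ and $\{z_k\}$ are mutually independent i.i.d. sequences, $E\mu^2(u_k)<\infty$ and $\sum|\gamma_i|<\infty$. Scale and offset are fixed by $\gamma_0=1$ and $\mu(0)=0$. The aim is to estimate $\mu(u)$ at a given point $u$.

*Assumptions*

Let $s,r,a>0$, $0<\alpha<2$, $L\ge2$, and let $\ell\ge0$ be an integer. Put $\omega(t)=\min(|t|,1)^\alpha$, so that

$$\omega(t+t')\le2\omega(t)+2\omega(t'). \tag{2}$$

**(A1)** For each $v\in\{0,u\}$, the input has a density of at least $1/L$ on $[v,v+1/L]$. There is a polynomial $P_v$ of degree at most $\ell$ with $|\mu(v+x)-P_v(x)|\le Lx^s$ for $0\le x\le1/L$.

**(A2)** $|u_k|\le1$, and $\mu$ lies in the Hölder ball $H(r,L)$ on $[-1,1]$. That is, its derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

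**(A3)** $|\sum_i\gamma_i|\le L$ and $\sum_{i\ge j}\gamma_i^2\le L^2j^{-2a}$ for $j\ge1$.

**(A4)** For an unknown $z_*\in[-L,L]$, the unknown distribution function $F$ of $z_k-z_*$ satisfies $\omega(t)/L\le F(t)\le L\omega(t)$ for $t\ge0$.

Thus $z_*$ is the lower endpoint of the noise, and (A4) requires neither a density nor moments. Uniform and exponential noise have $\alpha=1$, and arcsine noise has $\alpha=1/2$. Stable rational dynamics satisfy (A3) for every $a$, with suitable $L$.

### B. Notation

Put $n=N-1$ and

$$b=\min(a,r,s),\qquad \tau_*=\frac{s}{2s+1}\cdot\frac{2b+1}{\alpha b+1},\qquad \varepsilon=N^{-b/(\alpha b+1)},\qquad h=N^{-\tau_*/s}.$$

Direct calculation gives

$$N\varepsilon^\alpha=\varepsilon^{-1/b},\qquad Nh\varepsilon^\alpha=(\varepsilon/h^s)^2\ge1. \tag{3}$$

The constants $c,C$, and those implied by $\lesssim$, depend only on the constants in the assumptions. Matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

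## III. Known Nonparametric Estimates

Equation (1) can be written as

$$y_k=\mu(u_k)+x_k+(z_k-z_*),\qquad x_k=z_*+\sum_{i\ge1}\gamma_i\mu(u_{k-i}). \tag{4}$$

### A. Local Averages

The classical estimates average the outputs whose inputs are near $u$, and subtract the corresponding average at $0$.

*Remark 1:* [1], [2] With finite noise variance and a twice continuously differentiable characteristic and input density, the kernel estimate has error $O_P(N^{-2/5})$. The same rate is stated for its filtered version.

### B. Local Extremes

In a static system $x_k$ is constant, and a polynomial can be fitted to the lower envelope of the data.

*Remark 2:* [4], [5] In static regression with an edge of order $\alpha<2$, the optimal rate is $N^{-s/(\alpha s+1)}$.

Our method lies between these two. We cancel $x_k$ up to an error of about $\varepsilon$, and then use the fraction of about $\varepsilon^\alpha$ of the data that lies in the blurred edge. Regression on extreme quantiles is studied, for linear models, in [8].

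## IV. The Proposed Algorithm

### A. The Two Stage Method

We first build a finite set of models. Let $\mathcal N\subset H(r,L)$ be an $\varepsilon$-net in the supremum norm with $\log|\mathcal N|\lesssim\varepsilon^{-1/r}$ [9]. Extend its members by constants outside $[-1,1]$.

Let $J\ge1$ be the least integer with $2^{-aJ}\le\varepsilon$, and put $p=2^J-1$. For $0\le j<J$, the block $(\gamma_i)_{2^j\le i<2^{j+1}}$ lies in the Euclidean ball of radius $L2^{-aj}$. This ball contains an $\varepsilon2^{j-J}$-net of at most $(1+2L2^{(a+1)(J-j)})^{2^j}$ points. The product $\mathcal G$ of these nets has $\log|\mathcal G|\lesssim2^J\lesssim\varepsilon^{-1/a}$. Under (A3), one of its members, padded with zeros, is within $C\varepsilon$ of $(\gamma_i)_{i\ge1}$ in $\ell_2$.

A model $m$ consists of $\nu\in\mathcal N$, $g\in\mathcal G$ and an offset $o\in\varepsilon\mathbb Z\cap[-N,N]$. If the input at time $k$ were $v$, the model would predict

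$$m_k(v)=o+\nu(v)+\sum_{i=1}^{\min(p,k-1)}g_i\nu(u_{k-i}).$$

By (3), the set $\mathcal M$ of models satisfies $p+\log|\mathcal M|\lesssim N\varepsilon^\alpha$.

**Step 1 (filtering).** Compare two predictions $w,w'$ of an output $y$ by the score

$$T(w,w';y)=1_{\{y\le w'\}}-1_{\{y\le w\}}-\frac{\operatorname{sgn}(w'-w)\,\omega(w'-w)}{4L}.$$

Let $\pi_1$ be uniform on $\mathcal M$, put $\lambda=1/(48L^2)$, and update

$$\pi_{k+1}(m)=\pi_k(m)\bigl(1+\lambda T_k(m)\bigr),\qquad T_k(m)=\sum_{m'}\pi_k(m')\,T\bigl(m_k(u_k),m'_k(u_k);y_k\bigr).$$

Since $T$ is antisymmetric in $(w,w')$ and $|T|\le2$, each $\pi_k$ is a probability distribution. Let $\hat m_k(v)$ be the smallest $\pi_k$-median of $m_k(v)$. Define

$$y_k^f=y_k-\hat m_k(u_N),\qquad k=1,\dots,n. \tag{5}$$

The last input serves as a common reference point, independent of the earlier data.

**Step 2 (local fit).** Choose $1\le K\le\varepsilon^{-\alpha}/(6L)$. Put $\eta=K\varepsilon^\alpha$ and $\rho=h^s/(4\varepsilon)\le1/4$. For a distribution function $H$, let $H^{-1}(x)=\inf\{t:H(t)\ge x\}$ and

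$$Q^\pm(H)=\frac1\eta\int_\eta^{2\eta}H^{-1}(x\pm\rho\eta)\,dx.$$

Write $Q(H)$ for the same expression with $\rho=0$.

For $v\in\{0,u\}$ and $j=0,\dots,\ell$, define the bin $B_{v,j}=v+\frac{h}{2\ell+1}[2j,2j+1]$. For a polynomial $P$ of degree at most $\ell$, let $Q^\pm_{v,j}(P)$ be $Q^\pm$ of the empirical distribution of $y_k^f-P(u_k-v)$ over the $k\le n$ with $u_k\in B_{v,j}$. Let $\hat P_v$ minimize

$$S_v(P)=\max_j\max\bigl(|Q^+_{v,j}(P)|,|Q^-_{v,j}(P)|\bigr).$$

The estimate is $\hat\mu_{N,K}(u)=\hat P_u(0)-\hat P_0(0)$, or $0$ if a bin is empty. The minimum exists because $S_v$ is continuous, and coercive by part (c) of the proof below.

*Remark 3:* Step 1 combines estimation by pairwise tests [10] with the multiplicative update of [11]. Fitting by quantiles in bins goes back to Brown and Mood [12]. A reduction of the error to finitely many bin statistics also appears in [5, Th. 3.1].

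### B. Limit Properties

*Theorem 1:* Under (A1)–(A4) there are $C$ and $N_0$ such that, for $N\ge N_0$ and $1\le K\le\varepsilon^{-\alpha}/(6L)$,

$$\Pr\bigl\{|\hat\mu_{N,K}(u)-\mu(u)|>CK^{1/\alpha}N^{-\tau_*}\bigr\}\le CK^{-1/2}. \tag{6}$$

Moreover, one estimate, tuned only by $\alpha,a,r,s,\ell,L$, has error $O_P(N^{-\tau_*})$ uniformly over all systems satisfying (A1)–(A4).

*Proof:* For later use, we need the upper bound in (A4) only in the weaker form

$$F(t)\le L\omega(t)+1/N. \tag{7}$$

All constants below are locally uniform in $\alpha$. Put $\xi_k=\hat m_k(u_N)-\mu(u_N)-x_k$. By (4) and (5),

$$y_k^f=\mu(u_k)-\mu(u_N)+e_k,\qquad e_k=z_k-z_*-\xi_k. \tag{8}$$

*(a) Accuracy of the filter.* We show that

$$E\bar\omega\lesssim\varepsilon^\alpha,\qquad\text{where }\bar\omega=\frac1n\sum_{k\le n}\omega(\xi_k). \tag{9}$$

Condition on the past and on $u_k$. Let the predictions $w,w'$ differ from $\mu(u_k)+x_k$ by $d,d'$. Then

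$$ET=F(d')-F(d)-\operatorname{sgn}(d'-d)\,\omega(d'-d)/(4L).$$

We claim that

$$ET\ge\frac{\omega(d')}{8L}-3L\omega(d)-\frac1N,\qquad ET^2\le3L\bigl(\omega(d)+\omega(d')\bigr)+\frac4N. \tag{10}$$

For the first inequality, bound $F(d)$ by (7) and distinguish three cases.

- If $d'>|d|$, use $F(d')\ge\omega(d')/L$ and (2).
- If $d'<-|d|$, use $\omega(d'-d)\ge\omega(d')/2-\omega(d)$.
- If $|d'|\le|d|$, use $\omega(d')\le\omega(d)$ and $\omega(d'-d)\le4\omega(d)$.

The second follows from $T^2\le2|T|$, (2) and (7).

Let $d_k(m)=m_k(u_k)-\mu(u_k)-x_k$. Choose a model $m^\circ$ whose $\nu$ and $g$ approximate $\mu$ and $\gamma$ as above, and set $g_0=1$. For $k>p$, independence of the inputs gives

$$\operatorname{var}d_k(m^\circ)=\sum_{i\ge0}\operatorname{var}\bigl(g_i\nu(u_1)-\gamma_i\mu(u_1)\bigr)\lesssim\varepsilon^2.$$

Since $|\sum g_i|\lesssim\sqrt N$ and $|\sum\gamma_i|\le L$, for large $N$ the offset can be chosen so that $|Ed_k(m^\circ)|\le\varepsilon$. Jensen's inequality then gives $\sum_kE\omega(d_k(m^\circ))\lesssim p+N\varepsilon^\alpha\lesssim N\varepsilon^\alpha$.

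Because $\pi_N(m^\circ)\le1$, we have $\sum_{k\le n}\log(1+\lambda T_k(m^\circ))\le\log|\mathcal M|$. Apply $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Jensen's inequality to $T_k^2$, and (10). This yields

$$\frac{\lambda}{16L}\sum_{k\le n}E\sum_m\pi_k(m)\omega(d_k(m))\le\log|\mathcal M|+C\sum_{k\le n}E\omega(d_k(m^\circ))+C\lesssim N\varepsilon^\alpha.$$

At least half of the $\pi_k$-mass has an error as large as that of the median. Hence

$$\omega\bigl(\hat m_k(u_k)-\mu(u_k)-x_k\bigr)\le2\sum_m\pi_k(m)\omega(d_k(m)).$$

Both $u_k$ and $u_N$ are independent of $(\hat m_k,x_k)$, so the left side has the law of $\omega(\xi_k)$. This proves (9).

*(b) Quantiles in the bins.* Define the random distribution function

$$G(t)=\frac1n\sum_{k\le n}F(t+\xi_k).$$

For a bin $B$, let $p_B\gtrsim h$ be its probability, $n_B$ its number of inputs, and $F_B$ the empirical distribution function of the corresponding $e_k$. The sum

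$$M_B(t)=\sum_{k\le n}\bigl[1_{\{u_k\in B,\ e_k\le t\}}-p_BF(t+\xi_k)\bigr] \tag{11}$$

consists of martingale differences for the filtration $\sigma(u_N;\,u_j,z_j,\,j\le k)$. Thus $EM_B(t)^2\le np_BEG(t)$. Also,

$$n_B\bigl(F_B(t)-G(t)\bigr)=M_B(t)-(n_B-np_B)G(t).$$

Let $t_0=(6L\eta)^{1/\alpha}\le1$. By (2), (7) and (9), $EG(t)\lesssim\eta$ on $[0,2t_0]$. The Cauchy–Schwarz inequality, $G^2\le G$ and (3) give, on this interval,

$$E\bigl[|F_B(t)-G(t)|\,1_{\{n_B\ge np_B/2\}}\bigr]\lesssim\sqrt{\frac{\eta}{Nh}}=\frac{\eta h^s}{\varepsilon\sqrt K}\le\frac\eta{\sqrt K}.$$

Further, $\Pr\{n_B<np_B/2\}\lesssim1/(Nh)\le1/K$. By Markov's inequality, outside an event of probability $CK^{-1/2}$ all bins are nonempty, $\bar\omega\le\eta/(4L)$, and every bin satisfies

$$|F_B-G|<\eta/4\ \text{ at }0\text{ and }2t_0,\qquad\frac1\eta\int_0^{2t_0}|F_B-G|\,dt\le K^{1/\alpha}h^s.$$

On this event $G(0)\le\eta/2$ for large $N$. At least half of the $|\xi_k|$ are at most $t_0$, so $G(2t_0)\ge F(t_0)/2\ge3\eta$. Therefore all quantiles of $G$ and $F_B$ at levels in $[3\eta/4,9\eta/4]$ lie in $[0,2t_0]$. For them $H^{-1}(x)=\int_0^{2t_0}1_{\{x>H(t)\}}dt$, and Fubini's theorem gives

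$$|Q^\pm(F_B)-Q(G)|\le\frac1\eta\int_0^{2t_0}|F_B-G|\,dt+2t_0\rho\lesssim K^{1/\alpha}h^s. \tag{12}$$

*(c) Interpolation.* Put $P_v^\circ=P_v-\mu(u_N)+Q(G)$, so that $P_u^\circ(0)-P_0^\circ(0)=\mu(u)$. Quantiles are monotone in the data and commute with shifts. Hence (A1) and (8) give

$$\bigl|Q^\pm_{v,j}(P_v^\circ)-Q^\pm(F_{B_{v,j}})+Q(G)\bigr|\le Lh^s. \tag{13}$$

Suppose that $\Delta\ge0$ satisfies

$$Q^-_{v,j}(P_v^\circ)\le\Delta,\qquad Q^+_{v,j}(P_v^\circ)\ge-\Delta\qquad\text{for all }j. \tag{14}$$

For any $P$, both differences $Q^\pm_{v,j}(P)-Q^\pm_{v,j}(P_v^\circ)$ lie between the minimum and the maximum of $P_v^\circ-P$ on $B_{v,j}-v$. The minimum is therefore at most $S_v(P)+\Delta$, and the maximum is at least $-S_v(P)-\Delta$. So each of these intervals contains a point where $|P-P_v^\circ|\le S_v(P)+\Delta$. The $\ell+1$ points lie in $[0,h]$ and are at least $h/(2\ell+1)$ apart. Lagrange's formula gives

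$$\max_{[0,h]}|P-P_v^\circ|\le(\ell+1)(2\ell+1)^\ell\bigl(S_v(P)+\Delta\bigr). \tag{15}$$

By (12) and (13),

$$S_v(\hat P_v)\le S_v(P_v^\circ)\lesssim K^{1/\alpha}h^s. \tag{16}$$

Taking $\Delta=S_v(P_v^\circ)$ in (15) proves (6).

*(d) Removing $K$.* We combine confidence levels as in [13]. For each admissible $K=4^j$, let $I_j$ be the closed interval around $\hat\mu_{N,K}(u)$ given by (6). Take the least $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and output the midpoint of that intersection. For any fixed $j$, all $I_i$ with $i\ge j$ contain $\mu(u)$ with probability at least $1-2C2^{-j}$. The output then lies in $I_j$, and its error is at most $2C4^{j/\alpha}N^{-\tau_*}$. ■

### C. Data-Driven Tuning

Fix $s$, $\ell$, an exponent $\tau>0$ and any reference estimate $\hat\mu_N(u)$, such as the kernel estimate. Let $\Gamma_N$ consist of the multiples of $2^{-j_N}$ in $(0,2^{j_N}]$, where $j_N=\lceil\log_2\log N\rceil$.

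Run the algorithm with $K=16\log^2N$ for all $(\alpha,a,r,L)\in\Gamma_N^4$ such that $\alpha<2$, $L\ge2$, $K$ is admissible and $h^s\le N^{-\tau}$. For each run compute

$$U=S_0(\hat P_0)+S_u(\hat P_u)+h^s,$$

with $U=\infty$ if a bin is empty. If the smallest $U$ is at most $N^{-\tau}$, let $\tilde\mu_N(u)$ be the result of that run. Otherwise let $\tilde\mu_N(u)=\hat\mu_N(u)$.

*Theorem 2:* Assume (A1) and $Ez_k^2<\infty$.

1. If $\hat\mu_N(u)-\mu(u)=O_P(N^{-\tau})$, the same holds for $\tilde\mu_N(u)$.
2. If (A2)–(A4) hold with unknown constants for which $\tau_*>\tau$, then $\tilde\mu_N(u)-\mu(u)=O_P(N^{-\tau'})$ for every $\tau'<\tau_*$.

*Proof:* We first show that, with probability tending to one, the error of every run is at most $CU$. Here $C$ depends only on the constants in (A1). Take $z_*=0$ in (4), and let $F$ be the distribution function of $z_k$. Relations (8), (11), (13) and (15) do not use (A2)–(A4).

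In all runs $|\hat m_k|\le N^2$ for large $N$. By Chebyshev's inequality, all $|\xi_k|\le2N^2$ with probability tending to one. Since $\eta\ge1/N$ and $Ez_k^2<\infty$, we then have $|G^{-1}(x)|\le N^3$ for $x\in[\eta,2\eta]$.

Put $\beta=\rho/12$. A Bernoulli variable $X$ with conditional mean $\pi$ has conditional moment $Ee^{\pm\beta(X-\pi)}\le e^{\beta^2\pi}$. Applying this successively in (11), and then Markov's inequality, gives

$$\Pr\bigl\{|M_B(t)|>\beta np_B(G(t)+\eta)\bigr\}\le2e^{-\beta^2np_B\eta}\le2e^{-c\log^2N},$$

because $\rho^2Nh\eta=K/16$. Take a union bound over runs, bins and $t\in N^{-s}\mathbb Z\cap[-2N^3,2N^3]$. Include $t=\infty$, which gives $|n_B-np_B|\le2\beta np_B$. With probability tending to one,

$$|F_B(t)-G(t)|\le4\beta(G(t)+\eta)$$

at all grid points. For $x\in[\eta,2\eta]$, it follows that $G(t)\ge x$ implies $F_B(t)\ge x-\rho\eta$, and $G(t)<x$ implies $F_B(t)<x+\rho\eta$. Consequently,

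$$Q^-(F_B)\le Q(G)+N^{-s},\qquad Q^+(F_B)\ge Q(G)-N^{-s}.$$

By (3), $h\ge1/N$. Thus (13) gives (14) with $\Delta=Ch^s$, and (15) bounds the error by $CU$. Statement 1 follows.

For statement 2 we may assume $\tau'\ge\tau$. Choose dyadic rationals $a'\le a$ and $r'\le r$ whose exponent still exceeds $\tau'$. Choose $\alpha_N\in\Gamma_N\cap[\alpha,\alpha+1/\log N]$. For $0\le t\le1$,

$$t^{\alpha_N}\le t^\alpha\le e^{1/\alpha}t^{\alpha_N}+1/N.$$

For a large fixed integer $L'$, the assumptions therefore hold with $(\alpha_N,a',r',L')$, in the form (7). By (16), this run has $U\le N^{-\tau'}$ with probability tending to one. The selected run has no larger $U$. ■

## V. Optimality of the Rate

For a lower bound, the noise must have no singularity sharper than its edge.

**(A5)** For every small $t>0$, the noise law is a mixture $(1-\eta_t)R_t+\eta_tR'_t$ of probability laws, where $\eta_t\le Ct^\alpha$ and $R_t$ has Fisher information for location at most $Ct^{\alpha-2}$.

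The beta$(\alpha,\alpha)$ and gamma$(\alpha)$ laws satisfy (A4) for large $L$, and also (A5). To see the latter, multiply the density $f$ by $\chi^2$. Here $\chi$ vanishes within distance $t$ of the finite endpoints, equals one beyond distance $2t$, and is linear in between. The removed mass is $O(t^\alpha)$, and $\int((\chi\sqrt f)')^2=O(t^{\alpha-2})$.

*Theorem 3:* Let the input be uniform on $[-1,1]$, let $u\in(-1,1-1/L]$, $u\ne0$, and let the noise have a known law satisfying (A5). Put $r=s$. There is $c>0$ such that

$$\liminf_{N\to\infty}\ \inf_{\hat\mu}\ \sup_{\mu,\gamma}\ \Pr\bigl\{|\hat\mu-\mu(u)|\ge cN^{-\tau_*}\bigr\}\ge\frac13.$$

The infimum is over all estimates, and the supremum is over systems satisfying (A2) and (A3).

In this class (A1) holds with $\ell=\lceil s\rceil-1$. Under (A4) and (A5), the minimax rate in probability is therefore exactly $N^{-\tau_*}$. It equals the static rate of Remark 2 if and only if $a\ge s$.

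The proof hides a change of $\mu$ behind a change of $\gamma$ at the instants when the noise is near its edge. This requires the following lemma.

*Lemma 1:* Fix $\kappa>0$ and let $N^\kappa\le p\le N^{1-\kappa}$. Let $w_j$ be i.i.d. with mean zero, $|w_j|\le1$ and variance at least $1/20$. Put $W=(w_{k-i})_{1\le k\le N,\,1\le i\le p}$. Let $\mathcal E$ contain each row index with probability at most $c_*p/N$, independently of the other indices and of $W$. If $c_*=c_*(\kappa)\le1$ is small enough, then with probability tending to one

$$\|W\|^2\le CN,\qquad\|W_{\mathcal E}^Tx\|\ge\frac{\sqrt p}{36}\|x\|\quad\text{for all }x\in\mathbb R^{\mathcal E},$$

where $W_{\mathcal E}$ consists of the rows in $\mathcal E$.

*Proof:* Write $\hat x(\phi)=\sum_kx_ke^{\mathrm ik\phi}$, and use normalized measure on the circle. For $q>2$, let $\Lambda(S)$ be the least constant such that $\|\hat x\|_q\le\Lambda(S)\|x\|$ for all complex $x$ supported on $S$. We use three known results.

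- *Bourgain's theorem* [14] (see also [15, Th. 6.1]). If $S$ contains each point of an integer interval of length $m$ independently with probability $m^{2/q-1}$, then $\Pr\{\Lambda(S)\le M_q\}\ge1/2$, where $M_q$ depends only on $q$.
- *The van den Berg–Kesten inequality* [16]. For independent selections, an increasing event of probability $\beta$ occurs on two disjoint sets of selected points with probability at most $\beta^2$.
- *The Hanson–Wright inequality* [17]. For a fixed matrix $A$, $\Pr\{|w^TAw-Ew^TAw|>t\}\le2\exp(-c\min(t^2/\|A\|_F^2,\,t/\|A\|))$.

Let $J_l=((l-2)p,lp]\cap\mathbb Z$, and let $x^{(l)}$ be the restriction of a sequence $x$ to $J_l$. Every integer lies in two of these windows, and any $p$ consecutive integers lie in a common window.

*(a) The norm of $W$.* Split the rows into blocks of length $p$. Parseval's identity gives

$$\|W\|^2\le\sup_\phi\sum_{l=1}^{\lceil N/p\rceil}|\widehat{w^{(l)}}(\phi)|^2.$$

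For fixed $\phi$, the sum is a nonnegative quadratic form in $w$ with trace $O(N)$ and norm $O(p)$. It exceeds $CN$ with probability at most $2e^{-cN/p}$. It is also a trigonometric polynomial of degree less than $2p$. By Bernstein's derivative inequality, its supremum is at most twice its maximum over $16p$ equally spaced points. A union bound proves the first claim.

*(b) All windows of $\mathcal E$ have bounded $\Lambda$.* Define $q$ by $1-2/q=\kappa/3$, and put $\delta_q=(2p)^{2/q-1}\ge N^{-\kappa/3}$. Let $S$ select the points of a window with probability $p/N$, and put $\beta=\Pr\{\Lambda(S)>M_q\}$. A union of $R=\lfloor\delta_qN/p\rfloor$ independent copies of $S$ has selection probability at most $\delta_q$. Hence $(1-\beta)^R\ge1/2$, and $\beta\le1/R$.

By duality, $\Lambda(S)^2$ is the supremum over $\|f\|_{q/(q-1)}\le1$ of the sum over $S$ of the squared moduli of the Fourier coefficients of $f$. Each term is at most one. If $\Lambda(S)^2>M^2:=2M_q^2+1$, then $S$ therefore splits into two sets, each with $\Lambda>M_q$. This has probability at most $R^{-2}$. (Stronger probability bounds in Bourgain's theorem are studied in [18].)

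There are $O(N/p)$ relevant windows, and $(N/p)R^{-2}\lesssim N^{-\kappa/3}$. By monotonicity, with probability tending to one $\Lambda(\mathcal E\cap J_l)\le M$ for all $l$. Also $|\mathcal E|\le2c_*p$ with probability tending to one. Fix such a set $\mathcal E$, which we may assume nonempty.

*(c) One vector.* Let $x$ be a unit vector supported on $\mathcal E$. Then $W_{\mathcal E}^Tx=Xw$, where $X=(x_{j+i})_{1\le i\le p,\,j\in\mathbb Z}$ and $\operatorname{tr}XX^T=p$. Put $\Phi=\sum_l|\widehat{x^{(l)}}|^2$. The inequality of Minkowski and the identity of Parseval give

$$\|\Phi\|_{q/2}\le2M^2,\qquad\|X^T\theta\|^2\le\int|\hat\theta|^2\Phi\quad(\theta\in\mathbb R^p).$$

Let $\theta^1,\dots,\theta^p$ be orthonormal eigenvectors of $XX^T$, with eigenvalues $\lambda_i$. Since $\int|\hat\theta^i|^2=1$ and $\sum_i|\hat\theta^i|^2=p$, Jensen's inequality yields

$$\sum_i\lambda_i^{q/2}\le p\int\Phi^{q/2}\le(2M^2)^{q/2}p.$$

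Thus the eigenvalues above a suitable constant $C_q$ sum to at most $p/2$. Removing them from $X^TX$ leaves a matrix $A$ with $0\preceq A\preceq X^TX$, $\operatorname{tr}A\ge p/2$, $\|A\|\le C_q$ and $\|A\|_F^2\le C_qp$. The Hanson–Wright inequality gives

$$\Pr\{\|W_{\mathcal E}^Tx\|^2<p/80\}\le2e^{-c'p}, \tag{17}$$

where $c'$ does not depend on $c_*$.

*(d) All vectors.* We use random rounding, as in [19]. The lattice $(36\sqrt{|\mathcal E|})^{-1}\mathbb Z^{\mathcal E}$ has at most $C^{|\mathcal E|}$ points with norm in $[1/2,2]$, for an absolute $C$. For small $c_*$, (17) shows that all of them satisfy $\|W_{\mathcal E}^Tx'\|\ge\sqrt p/18$ with probability tending to one.

Round the coordinates of a unit vector $x$ to adjacent lattice values, independently and without bias. The result $x'$ satisfies $\|x'-x\|\le1/36$. Averaged over the rounding, $\|W_{\mathcal E}^T(x'-x)\|^2$ is at most $p/36^2$. Some realization meets this bound, and the triangle inequality finishes the proof. ■

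*Proof of Theorem 3:* Take a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. Put

$$\mu_0(v)=v/2,\qquad\mu_1(v)=\mu_0(v)+\delta\varphi((v-u)/h),\qquad\delta=c_1h^s.$$

For small $c_1$ and large $N$, both functions lie in $H(s,L)$, vanish at zero and have mean zero under the input law. We construct a prior on $\gamma$ that satisfies (A3) with probability tending to one. We then show that the two resulting laws of the data are within total variation $1/4+o(1)$. Since $\mu_1(u)-\mu_0(u)=\delta$, the two-hypothesis testing bound gives the theorem with $c=c_1/2$.

Apply (A5) with $t=c_0\varepsilon$. Let $\mathcal E$ be the set of $k\le N$ at which the noise is drawn from $R'_t$. Reveal $\mathcal E$ and all inputs, including those with $k\le0$. This can only increase the total variation.

Given $\mathcal E$, shift the noise vector $Z$ by a vector $\zeta$ that vanishes on $\mathcal E$. The squared Hellinger distance is at most $\|\zeta\|^2/4$ times the Fisher information of $R_t$. So the law of $Z$ changes in total variation by at most

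$$C(c_0\varepsilon)^{\alpha/2-1}\|\zeta\|. \tag{18}$$

Let $m_j=(\mu_j(u_k))_{k\le N}$ and $d=m_1-m_0$. By (3),

$$E\|d\|^2\lesssim Nh\delta^2=c_1^2\varepsilon^{2-\alpha}. \tag{19}$$

*Case $a\ge s$.* Take $\gamma=(1,0,0,\dots)$. Here $Nh\varepsilon^\alpha=1$, so $\Pr\{d_{\mathcal E}\ne0\}\lesssim c_0^\alpha$. By (18) and (19), the total variation is at most $C(c_0^\alpha+c_0^{\alpha/2-1}c_1)$. Choose $c_0$ small, and then $c_1$.

*Case $a<s$.* Put $p=\lceil\varepsilon^{-1/a}\rceil=\lceil N\varepsilon^\alpha\rceil$. Let $\gamma_0=1$ and

$$(\gamma_{p+1},\dots,\gamma_{2p})=\theta\sim N(0,\sigma^2I),\qquad\sigma^2=(2p)^{-2a}/p\asymp\varepsilon^2/p,$$

with all other terms zero. With probability tending to one, $\|\theta\|\le2(2p)^{-a}$ and $|\sum\theta_i|\le1$, so (A3) holds.

Under $\mu_j$ the output vector is $m_j+W_j\theta+Z$, where $W_j=(\mu_j(u_{k-p-i}))_{k,i}$. Fix $c_0$ so small that Lemma 1 applies to $W_1$ and $\mathcal E$. From now on, expectations are restricted to the event of that lemma, which depends only on the revealed variables. On it, $\|W_1\|^2\lesssim N$, and $(W_1)_{\mathcal E}$ has a right inverse $A$ with $\|A\|^2\lesssim1/p$.

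Put $V=W_1-W_0$ and

$$\theta'=\theta-A(d+V\theta)_{\mathcal E}.$$

We compare both hypotheses with the intermediate output $m_1+W_1\theta'+Z$.

Its difference from $m_0+W_0\theta+Z$ is

$$\zeta=d+V\theta-W_1A(d+V\theta)_{\mathcal E},$$

which vanishes on $\mathcal E$. Every entry of $d$, $V$ and $d+V\theta$ has second moment $O(h\delta^2)$. These entries are independent of $\mathcal E$, and $E|\mathcal E|\le p$. Hence

$$E\|\zeta\|^2\lesssim Nh\delta^2+(N/p)\,ph\delta^2\lesssim Nh\delta^2.$$

Condition also on $\theta$ and use (18) and (19). The first comparison costs at most $Cc_0^{\alpha/2-1}c_1$ in total variation.

For the second comparison it suffices to compare the conditional laws of $\theta'$ and $\theta$. With $D=AV_{\mathcal E}$, the vector $\theta'$ is Gaussian with mean $-Ad_{\mathcal E}$ and covariance $\sigma^2(I-D)(I-D)^T$. By (3),

$$E\|Ad_{\mathcal E}\|^2/\sigma^2\lesssim ph\delta^2/\varepsilon^2\lesssim c_1^2,\qquad E\|D\|_F^2\lesssim ph\delta^2\lesssim\varepsilon^2\to0.$$

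When $\|D\|_F\le1/2$, the Kullback–Leibler divergence between the two laws is

$$\frac{\|Ad_{\mathcal E}\|^2}{2\sigma^2}+\frac{\|D\|_F^2}{2}-\operatorname{tr}D-\log\det(I-D)\le\frac{\|Ad_{\mathcal E}\|^2}{2\sigma^2}+2\|D\|_F^2.$$

Here we expanded the logarithm and used $|\operatorname{tr}D^k|\le\|D\|_F^k$ for $k\ge2$. By Pinsker's inequality, the second comparison costs at most $Cc_1+o(1)$. A small $c_1$ makes the total at most $1/4+o(1)$. ■

## VI. Example

The test system of [2] has uniform input, uniform noise, AR(1) dynamics and a Lipschitz, piecewise smooth characteristic. After rescaling the input, it satisfies (A2)–(A4) with $\alpha=r=1$ and any $a$. Since (A1) is one-sided, it holds with $s=2$ at every interior point, including the kinks. Theorem 1 gives the rate $N^{-3/5}$, against $N^{-2/5}$ in Remark 1.

Table I lists values of the formula for $\tau_*$. No simulation is reported.

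TABLE I
Minimax Exponents for $r=s=2$ (Classical Exponent: $2/5$)

| Noise | $a=1/2$ | $a=1$ | $a\ge2$ |
|---|---|---|---|
| arcsine, $\alpha=1/2$ | 16/25 | 4/5 | 1 |
| uniform, $\alpha=1$ | 8/15 | 3/5 | 2/3 |
| semicircle, $\alpha=3/2$ | 16/35 | 12/25 | 1/2 |

## VII. Conclusions

Under (A1)–(A4), pre-filtering followed by a local quantile fit improves the exponent of the convergence rate. In the class of Theorem 3 the new exponent is optimal. It tends to the classical value as $a\to0$ and reaches the static value at $a=s$.

Three questions remain open. Step 1 uses exponentially many models, and we have no polynomial-time version. Theorem 2 assumes that $s$ is known and gives up an arbitrarily small power of $N$. Finally, when $r<\min(a,s)$, as for the test system above, we have not proved that the rate of Theorem 1 is optimal.
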